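# The Price of Scale Invariance in Model Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-based pruning is valued because its scores do not depend on how the features are scaled. We determine what this invariance costs for minimum-norm interpolation with Gaussian features. The benchmark is the natural pruning of Li, Sattar, Thrampoulidis and Oymak, taken with respect to the test loss. Suppose that $s$ of $p$ weights are kept, that there are $n\gg s\log(ep/s)$ samples, and that the problem stays away from the double descent peak. We prove that the worst-case ratio of test losses between Hessian-based and natural pruning is exactly $2$. No scale-invariant rule that sees the weights and the feature covariance has a ratio below $3/2$, and an explicit randomized rule attains $3/2$. Without invariance the ratio drops to $1$: it suffices to add twice the implicit ridge parameter to the diagonal of the covariance. If the surviving weights may be updated, the price of invariance is unbounded. The upper bounds are non-asymptotic and allow correlated features with any condition number. The lower bounds already hold for independent features.

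## 1 Introduction

A trained model is often pruned by someone who has its weights and some unlabeled inputs, but not its training set. Most methods for this task score the weights through a Hessian [3, 4, 5, 6]. In their basic form, these scores are unchanged if a feature is multiplied by a constant and its weight is divided by the same constant. This looks like an obvious requirement, since the two models compute the same function.

Li, Sattar, Thrampoulidis and Oymak [1] compare three notions of importance. Natural importance (NI) is the true change in the loss when weights are removed. Hessian-based importance (HI) and magnitude-based importance (MI) are proxies for it. The corresponding pruning methods are called NP, HP and MP. They show that NI equals HI at the population minimizer when the features are uncorrelated, and they conclude that HP is robust whereas MP is brittle. For over-parameterized least squares they derive formulas for both methods, and they observe that HP can lose to MP when the important features have small variance.

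Those formulas evaluate a given method on a given instance. They leave three questions unanswered. How far from NP can HP be? Can another invariant rule do better? Is invariance itself an obstacle?

**Contributions:** We answer these questions for minimum-norm interpolation at high sparsity. The table lists the limiting worst-case ratio between the test loss of a rule and that of NP. Here $\lambda$ is the implicit ridge parameter, which is determined by the covariance and the sample size.

| Rule | Scale-invariant | Worst-case ratio |
|---|---|---|
| MP | no | unbounded |
| HP | yes | $2$ |
| Best scale-invariant rule | yes | $3/2$ |
| Pruning by $\mathrm{HI}+2\lambda\,\mathrm{MI}$ | no | $1$ |

- **Relating the three notions of importance:** Up to a common constant and a small error, NI equals $\mathrm{HI}+2\lambda\,\mathrm{MI}$ for all sparse masks simultaneously. We find the exact worst-case ratio of $\mathrm{HI}+\delta\lambda\,\mathrm{MI}$ for every $\delta\ge0$. The convergence rate at $\delta=2$ is optimal up to a logarithmic factor, even among procedures that see the training data.

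- **Quantifying the price of invariance:** We prove the lower bound $3/2$ for all invariant rules, including randomized and computationally unbounded ones, and we construct a rule that matches it. For rules that also update the weights, such as Optimal Brain Surgeon, we show that no finite ratio is possible.

### 1.1 Related work

**Pruning:** Optimal Brain Damage [3] and Optimal Brain Surgeon [4] introduced Hessian-based scores, and SparseGPT [5] and Wanda [6] apply such scores at scale. Implementations often add a small multiple of the identity to the Hessian for numerical stability [5, 7]. When training uses explicit weight decay, a corresponding correction to the saliency is classical; see [8]. In our setting there is no weight decay and the training gradient is zero. The closest work after [1] is by Chang, Li, Oymak and Thrampoulidis [2], who prove performance formulas for MP and HP in the proportional limit. To our knowledge, neither the sharp ratios above nor a lower bound for all invariant rules was known.

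**Implicit regularization:** The minimum-norm interpolator behaves like ridge regression with a positive penalty [1, 2, 9, 10]. Han and Xu [11] prove this for Lipschitz functions of the estimator and use it for debiasing, assuming proportional dimensions and spectral bounds on the covariance. We need an estimate that is uniform over sparse directions and free of those assumptions, and we prove it in Lemma A.1. The proof isolates one direction of a Gaussian design, as in the debiasing literature [12], and splits the spectrum as in [13].

**Aggregation and testing:** Our randomized rule minimizes the $Q$-aggregation objective [14]. We sample one model from the minimizer, whereas aggregation averages the models. Our lower bounds use Assouad's reduction to many two-point tests [15].

Section 2 gives the definitions. Section 3 relates NI to HI and MI, Section 4 treats invariant rules, and Section 5 lists open questions. All proofs are in the appendices.

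## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle v,v'\rangle_\Sigma=v^T\Sigma v'$, and $\|v\|_\Sigma^2=\langle v,v\rangle_\Sigma$. For $S\subset[p]$, the complement is $\bar S$, and $\theta_S$ is $\theta$ with the entries outside $S$ set to zero. A *mask* is a set $S$ of size $s\ge1$.

The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma\succ0$ and $p>n$. The labels are $y=X\theta^\star+\sigma\xi$, with $\sigma>0$ and $\xi\sim\mathcal N(0,I_n)$ independent of $X$. The trained model and the test loss are
$$\hat\theta=X^T(XX^T)^{-1}y,\qquad \mathcal L(\theta)=\sigma^2+\|\theta-\theta^\star\|_\Sigma^2 .$$
The model in Section 3.1 of [1] is the case of diagonal $\Sigma$.

**Definition 2.1 (Importance and pruning).** For $\Delta\subset[p]$, let
$$\mathcal I^N_\Delta=\mathcal L(\hat\theta_{\bar\Delta})-\mathcal L(\hat\theta),\qquad \mathcal I^H_\Delta=\|\hat\theta_\Delta\|_\Sigma^2,\qquad \mathcal I^M_\Delta=\|\hat\theta_\Delta\|^2 .$$
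NP, HP and MP remove a set of size $p-s$ that minimizes the respective importance. We write $\mathcal L_S=\mathcal L(\hat\theta_S)$, and $\mathcal L^\star=\min_{|S|=s}\mathcal L_S$ is the loss of NP.

For diagonal $\Sigma$, this HP is the method of [1]. For correlated features it uses the full Hessian and minimizes the reconstruction error $\|\hat\theta-\hat\theta_S\|_\Sigma^2$. NP is an oracle, since it knows $\theta^\star$.

**Definition 2.2 (Rules and invariance).** A *rule* is a measurable map from $(\hat\theta,\Sigma)$ to a distribution $\pi$ on masks. It may also depend on $n$, $s$ and $\sigma$. Its loss is $\mathcal L_\pi=\mathbb E_{S\sim\pi}\mathcal L_S$. The rule is *scale-invariant* if it gives the same output on $(\Lambda^{-1}\hat\theta,\Lambda\Sigma\Lambda)$ for every positive diagonal $\Lambda$.

This covers methods that use fresh unlabeled calibration inputs, because such inputs can be simulated from $\Sigma$.

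**Definition 2.3 (Implicit ridge).** The implicit ridge parameter is the unique $\lambda>0$ with
$$\operatorname{tr}\,\Sigma(\Sigma+\lambda I)^{-1}=n .$$
We set $m=(\Sigma+\lambda I)^{-1}\Sigma\theta^\star$ and $B=\mathcal L(m)$.

In the notation of [1], $\lambda=1/\Xi$. Our only assumption on the covariance is that, for a fixed $\nu\in(0,1)$,
$$\operatorname{tr}\,\Sigma^2(\Sigma+\lambda I)^{-2}\le(1-\nu)n. \tag{2.1}$$
This bounds the noise amplification in the formulas of [1], so it excludes the double descent peak. For $\Sigma=I$ it says $n/p\le1-\nu$. It places no upper bound on $p/n$ or on the condition number.

Throughout,
$$r=s\log(ep/s),\qquad \varepsilon=\sqrt{r/n}.$$
Note that $r\ge s$ and $r\ge\log(ep)$. The constants $c,C>0$ depend only on $\nu$, and on $\delta$ where it appears. *With high probability* means with probability at least $1-Ce^{-r}$. The upper bounds assume (2.1) and $\varepsilon\le c$.

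Several lower bounds are stated in the *sparse limit*. This means $n\to\infty$ along any sequence with $p\ge2n$ and $\varepsilon\to0$. When $p=O(n)$, the last condition is just $s=o(n)$. All lower-bound instances have diagonal $\Sigma$ and satisfy (2.1) with $\nu=1/4$.

## 3 Natural Importance and the Implicit Ridge

For $\delta\ge0$, define the *damped importance*
$$\mathcal I^\delta_\Delta=\mathcal I^H_\Delta+\delta\lambda\,\mathcal I^M_\Delta=\hat\theta_\Delta^T(\Sigma+\delta\lambda I)\hat\theta_\Delta ,$$
and let $S_\delta$ be a mask that minimizes $\mathcal I^\delta_{\bar S}$. Thus $S_0$ is the HP mask. For diagonal $\Sigma$, the mask $S_\delta$ keeps the $s$ largest values of $(\Sigma_{ii}+\delta\lambda)\hat\theta_i^2$.

**Theorem 3.1 (NI is damped HI).** With high probability, all masks $S,T$ satisfy
$$\Big|\big(\mathcal I^N_{\bar S}-\mathcal I^N_{\bar T}\big)-\big(\mathcal I^H_{\bar S}-\mathcal I^H_{\bar T}\big)-2\lambda\big(\mathcal I^M_{\bar S}-\mathcal I^M_{\bar T}\big)\Big|\le C\varepsilon(\mathcal L_S+\mathcal L_T).$$

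To see where the identity comes from, take diagonal $\Sigma$, ignore the noise, and measure a coefficient in units where its feature has variance one. Training learns a part $t$ of the true coefficient and misses a part $u=\lambda t/\Sigma_{ii}$. Removing the weight raises the loss by
$$(t+u)^2-u^2=t^2+2tu. \tag{3.1}$$
Here $t^2$ is the HI of the weight and $tu$ is $\lambda$ times its MI. Hence HP undervalues features of small variance, which is consistent with the experiments in [1].

**Theorem 3.2 (Performance of damped pruning).** Fix $\delta\ge0$. With high probability,
$$\mathcal L_{S_\delta}\le\big(\rho(\delta)+C\varepsilon\big)\mathcal L^\star,\qquad \rho(\delta)=\max\Big\{\frac4{2+\delta},\frac{2+\delta}4\Big\}.$$

In particular $\rho(0)=2$ and $\rho(2)=1$. So HP loses at most a factor of two, however badly the features are scaled. The mask $S_2$ matches the oracle without using any labels or training inputs. The next result shows that the whole curve $\rho$ is exact.

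**Proposition 3.3 (Theorem 3.2 is tight).** Fix $\delta\ge0$ and $\rho'<\rho(\delta)$. In the sparse limit, there are instances on which $\mathcal L_{S_\delta}\ge\rho'\mathcal L^\star$ with probability tending to one. For MP, the same holds with any finite $\rho'$.

An error term and a restriction on $s$ are also unavoidable.

**Proposition 3.4 (A limit for all procedures).** There is an absolute constant $c>0$ with the following property. Let $p=2n$ and $1\le s\le cn$. For every procedure that selects a mask $S$, possibly using $X$, $y$, $\Sigma$ and $\sigma$, there is an instance on which
$$\mathbb P\big(\mathcal L_S\ge(1+c\sqrt{s/n})\,\mathcal L^\star\big)\ge1/8 .$$

Thus, for $p=2n$, the guarantee for $S_2$ is optimal up to the factor $\sqrt{\log(ep/s)}$ in its error term. No procedure can match NP when $s/n$ is a small positive constant.

## 4 Scale Invariance and Its Price

An invariant rule sees the learned part $t$ in (3.1), but it cannot see the feature scale that determines the missed part $u$. One might hope to recover $u$ from the fluctuations of the weights or from the other $p-1$ coordinates. Our main lower bound rules this out.

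**Theorem 4.1 (Lower bound for invariant rules).** Fix $\rho'<3/2$. In the sparse limit, for all large $n$, every scale-invariant rule has an instance on which
$$\mathbb E\,\min\{\mathcal L_\pi/\mathcal L^\star,\,2\}\ge\rho' .$$

The cap at $2$ shows that the bound does not come from rare events. To attain the bound, we randomize among masks with similar HI.

**Definition 4.2 (Randomized HP).** Randomized HP returns a distribution $\pi$ on masks that minimizes
$$\mathbb E_{S\sim\pi}\|\hat\theta_{\bar S}\|_\Sigma^2+\big\|\mathbb E_{S\sim\pi}\hat\theta_{\bar S}\big\|_\Sigma^2 . \tag{4.1}$$

The objective depends only on the matrix $(\hat\theta_i\Sigma_{ij}\hat\theta_j)_{i,j}$. We break ties as a function of this matrix, so the rule is scale-invariant.

For diagonal $\Sigma$ the rule is explicit. Let $h_i=\Sigma_{ii}\hat\theta_i^2$, and let $x_i$ be the probability of removing weight $i$. Then (4.1) equals $\sum_ih_i(x_i+x_i^2)$. Its minimizer is $x_i=\mu/h_i-1/2$ clipped to $[0,1]$, with $\mu$ chosen so that $\sum_ix_i=p-s$.

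**Theorem 4.3 (Randomized HP is optimal among invariant rules).** With high probability, randomized HP satisfies $\mathcal L_\pi\le(3/2+C\varepsilon)\mathcal L^\star$.

### 4.1 Pruning with weight updates

Now let a rule output any vector $\tilde\theta$, possibly at random. Invariance then means that the input $(\Lambda^{-1}\hat\theta,\Lambda\Sigma\Lambda)$ produces $\Lambda^{-1}\tilde\theta$ in distribution. Optimal Brain Surgeon and undamped SparseGPT have this property. We compare such rules with
$$\tilde\theta^{(s)}\in\arg\min_{\|\theta\|_0\le s}\ \|\theta-\hat\theta\|_\Sigma^2-2\lambda\,\theta^T\hat\theta . \tag{4.2}$$
This is the best $s$-sparse approximation, in the $\Sigma$-norm, of the debiased estimator $\hat\theta+\lambda\Sigma^{-1}\hat\theta$ (compare [11]).

**Theorem 4.4 (With updates, the price is unbounded).**

1. With high probability,
$$\|\tilde\theta^{(s)}-\theta^\star\|_\Sigma\le\min_{\|\theta\|_0\le s}\|\theta-\theta^\star\|_\Sigma+C\varepsilon\sqrt B .$$
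2. Fix $\rho'<\infty$. In the sparse limit, for all large $n$, every invariant rule has an instance with $2s$-sparse $\theta^\star$ on which $\mathbb P(\mathcal L(\tilde\theta)\ge\rho'\sigma^2)\ge1/3$. This holds even if $\tilde\theta$ may be dense. On the same instances, $\mathcal L(\tilde\theta^{(2s)})/\sigma^2\to1$ in probability.

## 5 Conclusion

For a minimum-norm interpolator, the scale of a feature determines how much of its coefficient training has missed. Invariant rules discard this information. In the worst case, the cost is a factor of $2$ for HP, a factor of $3/2$ for the best invariant masking rule, and an unbounded factor when weights may be updated. Correcting by the implicit ridge removes the cost.

Several questions remain. Our results concern linear models with Gaussian features and known covariance. Does Theorem 3.1 extend to random features, or to the rescaled networks of [1]? For correlated features our rules are combinatorial, and we make no claim about their running time. Can efficient solvers keep the same guarantees? Finally, what is the best ratio when $s$ is proportional to $n$?

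## Organization of the Appendices

Appendix A proves a concentration estimate for the interpolator. Appendix B derives the upper bounds from it. Appendix C proves the lower bounds.

## A The Interpolator Along Sparse Directions

We use two standard facts. The first follows from Gordon's comparison inequalities [16] and Gaussian concentration. If $Z$ is a standard Gaussian matrix with $n$ rows and $0\preceq F\preceq I$, then with probability at least $1-2e^{-t^2/2}$, every unit vector $a\in\mathbb R^n$ satisfies
$$\sqrt{(\operatorname{tr}F-1)_+}-\sqrt n-t\ \le\ \|F^{1/2}Z^Ta\|\ \le\ \sqrt{\operatorname{tr}F}+\sqrt n+t. \tag{A.1}$$
The second is from [17]. If $x$ is a standard Gaussian vector and $Q\succeq0$, then with probability at least $1-2e^{-t}$,
$$|x^TQx-\operatorname{tr}Q|\le2\|Q\|_F\sqrt t+2\|Q\|t. \tag{A.2}$$

**Lemma A.1.** Assume (2.1) and $\varepsilon\le c$. Let
$$g=\Sigma^{-1/2}(\Sigma+\lambda I)(\hat\theta-m),\qquad K=XX^T.$$
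Fix at most $e^{5r}$ subspaces of $\mathbb R^p$, each of dimension at most $2s$. With high probability,
$$|v^Tg|\le C\varepsilon\sqrt B\,\|v\|$$
for every $v$ in their union. On the same event, $\lambda\|K^{-1}\|\le C/n$ and $|\lambda\operatorname{tr}K^{-1}-1|\le C\varepsilon$.

**Proof.** Replacing $(\Sigma,\theta^\star)$ by $(\Sigma/\lambda,\sqrt\lambda\,\theta^\star)$ preserves $g$ and $B$, so assume $\lambda=1$. After a rotation, $\Sigma=\operatorname{diag}(d_i)$ with $d_1\ge\dots\ge d_p$. Write $X=Z\Sigma^{1/2}$ and set
$$\alpha=K^{-1}y,\qquad \beta=\Sigma^{1/2}\hat\theta=\Sigma Z^T\alpha,\qquad \beta^\star=\Sigma^{1/2}\theta^\star,\qquad w=\beta^\star-\beta .$$
Then $Zw+\sigma\xi=0$ and $g=Z^T\alpha-w$.

Put $a_i=d_i/(1+d_i)$ and $F=\operatorname{diag}(2a_i-a_i^2)$. Since $\sum_ia_i=n$, assumption (2.1) gives
$$F\preceq I,\qquad F\preceq2\Sigma,\qquad \operatorname{tr}F\ge(1+\nu)n. \tag{A.3}$$
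The condition $\varepsilon\le c$ lets us assume that $n$ is large.

**Step 1: Bounding $w$ and $\alpha$.** Let $J=\{i:a_i^2\ge1-\nu/2\}$. By (2.1), $|J|\le(1-\nu/2)n$. Outside $J$ we have $d_i\le Ca_i$, so these $d_i$ are bounded and sum to at most $Cn$. Let $Z_J$ denote the columns of $Z$ in $J$. By (A.1), with probability $1-Ce^{-cn}$ we have
$$\sigma_{\min}(Z_J)\ge c\sqrt n,\qquad \|Z_{\bar J}\Sigma_{\bar J\bar J}^{1/2}\|\le C\sqrt n,\qquad ZFZ^T\succeq cnI.$$
The first condition is void if $J$ is empty. For any $h\in\mathbb R^p$, it follows that $\|h_{\bar J}\|\le C\|\Sigma^{-1/2}h\|$ and $c\sqrt n\|h_J\|\le\|Zh\|+C\sqrt n\|\Sigma^{-1/2}h\|$. Hence
$$\|h\|\le C\big(\|\Sigma^{-1/2}h\|+\|Zh\|/\sqrt n\big). \tag{A.4}$$

Take $h=\Sigma^{1/2}(\hat\theta-m)$, and let $f=\Sigma^{1/2}(\theta^\star-m)$ and $N=\|\Sigma^{-1/2}h\|$. Then $\|f\|^2\le B$ and $w=f-h$. The identity $m=\Sigma(\theta^\star-m)$ gives $\Sigma^{-1}h=Z^T\alpha-f$. Also $Zh=Zf+\sigma\xi\sim\mathcal N(0,BI_n)$, so $\|Zh\|\le2\sqrt{nB}$ with probability $1-e^{-cn}$. By (A.4) and (A.3),
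$$\|h\|\le C(N+\sqrt B),\qquad \sqrt n\|\alpha\|\le C\|F^{1/2}(\Sigma^{-1}h+f)\|\le C(N+\sqrt B).$$
Therefore $N^2=(Zh)^T\alpha-h^Tf\le C\sqrt B(N+\sqrt B)$. This gives $N\le C\sqrt B$, and so
$$\|w\|+\sqrt n\|\alpha\|\le C\sqrt B. \tag{A.5}$$

**Step 2: Leaving out one direction.** Fix a unit vector $v$. The vector $x=Zv$ is independent of $Z_0=Z-xv^T$. Define
$$k=\frac{\Sigma v}{v^T\Sigma v},\qquad \Sigma_v=\Sigma-k\,v^T\Sigma,\qquad K_v=Z\Sigma_vZ^T.$$
The matrix $\Sigma_v$ is positive semidefinite, has rank $p-1$, and annihilates $v$. Thus $K_v=Z_0\Sigma_vZ_0^T$ is almost surely invertible and is independent of $x$.

We have $\beta=\Sigma_vZ_0^T\alpha+(v^T\beta)k$. Substituting this into $(v^Tw)x+Z_0(\beta^\star-\beta)+\sigma\xi=0$ gives
$$K_v\alpha=(v^Tw)x+(Z_0\beta^\star+\sigma\xi)-(v^T\beta)Z_0k .$$
So $\alpha-(v^Tw)K_v^{-1}x$ lies in the span of $K_v^{-1}(Z_0\beta^\star+\sigma\xi)$ and $K_v^{-1}Z_0k$. Let $P_v$ be the orthogonal projection onto this span. It has rank at most two and is independent of $x$. Set $q_v=x^TK_v^{-1}x$. Since $v^Tg=x^T\alpha-v^Tw$, we obtain
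$$|v^Tg|\le|q_v-1|\,\|w\|+\|P_vx\|\big(\|\alpha\|+\|w\|\,\|K_v^{-1}\|\,\|x\|\big). \tag{A.6}$$

**Step 3: Concentration.** The law of $K_v$ depends only on the eigenvalues of $\Sigma_v$. By interlacing, its $i$th eigenvalue is at least $d_{i+1}\ge F_{i+1,i+1}/2$. Apply (A.1) to $F$ with its first entry deleted, which has trace at least $(1+\nu)n-1$. This gives $K_v\succeq cnI$ with probability $1-2e^{-cn}$. Since $K-K_v$ is positive semidefinite of rank one, on this event
$$\|K^{-1}\|\le\|K_v^{-1}\|\le C/n,\qquad 0\le\operatorname{tr}K_v^{-1}-\operatorname{tr}K^{-1}\le C/n .$$
Now condition on $(Z_0,\xi)$ and use (A.2) with $t=11r$. Except with total probability $Ce^{-11r}$, we also have
$$|q_v-\operatorname{tr}K^{-1}|\le C\varepsilon,\qquad \|P_vx\|\le C\sqrt r,\qquad \|x\|\le C\sqrt n. \tag{A.7}$$

Choose a $1/2$-net of size at most $5^{2s}$ in the unit sphere of each subspace, and add the $p$ coordinate vectors. This gives at most $e^{10r}$ directions. With high probability, the estimates of this step hold for all of them.

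**Step 4: Identifying the trace.** Let $Z_i$ be the $i$th column of $Z$, and let $q_i$ be $q_v$ for the $i$th coordinate vector. In that case $K=K_v+d_iZ_iZ_i^T$. The Sherman–Morrison formula gives
$$\sum_i\frac{d_iq_i}{1+d_iq_i}=\sum_id_iZ_i^TK^{-1}Z_i=n=\sum_i\frac{d_i}{1+d_i}.$$
Hence $\min_iq_i\le1\le\max_iq_i$. By (A.7), $|\operatorname{tr}K^{-1}-1|\le C\varepsilon$, and so $|q_v-1|\le C\varepsilon$ on the nets. Now (A.5)–(A.7) give $|v^Tg|\le C\varepsilon\sqrt B$ on the nets. Passing to the unit spheres costs a factor of two. ∎

## B Proofs of the Upper Bounds

### B.1 A decomposition of the loss

Set
$$e=\hat\theta-m,\qquad b=\theta^\star-m,\qquad G=\Sigma(\Sigma+\lambda I)^{-1}.$$
Then $\Sigma b=\lambda m$, $\Sigma e=\Sigma^{1/2}Gg$ and $\lambda e=\Sigma^{1/2}(I-G)g$.

Apply Lemma A.1 to the following subspaces, of which there are at most $4e^{2r}\le e^{5r}$:

- the images of the $2s$-dimensional coordinate subspaces under $G\Sigma^{1/2}$ and under $(I-G)\Sigma^{1/2}$;
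- the lines spanned by $(I-G)\Sigma^{1/2}m_{\bar S}$, for all masks $S$;
- the line spanned by $G\Sigma^{1/2}b$.

We have $0\preceq G\preceq I$ and $\|(I-G)\Sigma^{1/2}\|\le\sqrt\lambda$. So, with $\eta=C\varepsilon\sqrt B$, the following hold with high probability for all $2s$-sparse $v$ and all masks $S$:
$$|\langle v,e\rangle_\Sigma|\le\eta\|v\|_\Sigma,\qquad \lambda|v^Te|\le\eta\|v\|_\Sigma, \tag{B.1}$$
$$\lambda|m_{\bar S}^Te|\le\eta\sqrt\lambda\,\|m_{\bar S}\|,\qquad \lambda|m^Te|=|\langle b,e\rangle_\Sigma|\le\eta\sqrt B. \tag{B.2}$$
The rest of this appendix is deterministic on this event.

For a mask $S$, define
$$V_S=m-\hat\theta_S,\qquad H_S=\|V_S\|_\Sigma^2,\qquad M_S=2\langle b,V_S\rangle_\Sigma .$$
Then $\mathcal L_S=B+H_S+M_S$.

**Lemma B.1.** We have $B\le2\mathcal L^\star$, and every mask satisfies $-C\varepsilon\mathcal L^\star\le M_S\le\mathcal L_S/2$.

**Proof.** The upper bound follows from $M_S\le\|b\|_\Sigma^2+H_S\le B+H_S$. For the lower bound, (B.2) gives
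$$\tfrac12M_S=\lambda m^T(m-\hat\theta_S)=\lambda\|m_{\bar S}\|^2+\lambda m_{\bar S}^Te-\lambda m^Te\ge-\eta^2/4-\eta\sqrt B\ge-C\varepsilon B .$$
For small $\varepsilon$ this implies $\mathcal L_S\ge B/2$ for every $S$. The remaining claims follow. ∎

For masks $S$ and $T$, the vector $v=V_S-V_T=\hat\theta_T-\hat\theta_S$ is $2s$-sparse, and $\|v\|_\Sigma\le\sqrt{\mathcal L_S}+\sqrt{\mathcal L_T}$. By (B.1) and Lemma B.1,
$$|\langle v,e\rangle_\Sigma|+\lambda|v^Te|\le C\varepsilon(\mathcal L_S+\mathcal L_T). \tag{B.3}$$

### B.2 Proofs of Theorems 3.1 and 3.2

Take $v$ as above. Since $\hat\theta_{\bar S}=V_S+e$ and $\mathcal I^M_{\bar S}-\mathcal I^M_{\bar T}=\hat\theta^Tv$,
$$\mathcal I^H_{\bar S}-\mathcal I^H_{\bar T}=H_S-H_T+2\langle v,e\rangle_\Sigma,\qquad \lambda(\mathcal I^M_{\bar S}-\mathcal I^M_{\bar T})=\tfrac12(M_S-M_T)+\lambda v^Te. \tag{B.4}$$
Also $\mathcal I^N_{\bar S}-\mathcal I^N_{\bar T}=\mathcal L_S-\mathcal L_T$. Theorem 3.1 follows from (B.3) and (B.4).

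Now let $S=S_\delta$ and let $T$ be the NP mask. Then $\mathcal I^\delta_{\bar S}\le\mathcal I^\delta_{\bar T}$, so (B.3) and (B.4) give
$$\mathcal L_S-(1-\tfrac\delta2)M_S\le\mathcal L^\star-(1-\tfrac\delta2)M_T+C\varepsilon\mathcal L_S .$$
If $\delta\le2$, use $M_S\le\mathcal L_S/2$ and $M_T\ge-C\varepsilon\mathcal L^\star$ to get
$$\tfrac{2+\delta}4\mathcal L_S\le\mathcal L^\star+C\varepsilon\mathcal L_S.$$
If $\delta\ge2$, use $M_S\ge-C\varepsilon\mathcal L^\star$ and $M_T\le\mathcal L^\star/2$ to get
$$\mathcal L_S\le\tfrac{2+\delta}4\mathcal L^\star+C\varepsilon\mathcal L_S.$$
Rearranging proves Theorem 3.2. ∎

### B.3 Proof of Theorem 4.3

Let $T$ be the NP mask, and let $\mathbb E$ denote expectation over $S\sim\pi$. The derivative of (4.1) at $\pi$, in the direction of the point mass at $T$, is nonnegative:
$$\|\hat\theta_{\bar T}\|_\Sigma^2-\mathbb E\|\hat\theta_{\bar S}\|_\Sigma^2+2\langle\mathbb E\hat\theta_{\bar S},\ \hat\theta_{\bar T}-\mathbb E\hat\theta_{\bar S}\rangle_\Sigma\ge0 .$$
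Substitute $\hat\theta_{\bar S}=V_S+e$ and write $\bar V=\mathbb EV_S$. The terms containing $e$ add up to $4\,\mathbb E\langle e,V_T-V_S\rangle_\Sigma$, which is at most $C\varepsilon\mathcal L_\pi$ by (B.3). Therefore
$$\mathbb EH_S+2\|\bar V\|_\Sigma^2-2\langle\bar V,V_T\rangle_\Sigma\le H_T+C\varepsilon\mathcal L_\pi. \tag{B.5}$$
Using $2\langle b,U\rangle_\Sigma\le\frac12B+2\|U\|_\Sigma^2$ with $U=\bar V-V_T/2$, and then (B.5), we get
$$\begin{aligned}
\mathcal L_\pi&=B+\mathbb EH_S+2\langle b,\bar V-\tfrac12V_T\rangle_\Sigma+\tfrac12M_T\\
&\le\tfrac32B+\mathbb EH_S+2\|\bar V\|_\Sigma^2-2\langle\bar V,V_T\rangle_\Sigma+\tfrac12H_T+\tfrac12M_T\\
&\le\tfrac32(B+H_T)+\tfrac12M_T+C\varepsilon\mathcal L_\pi\\
&=\tfrac32\mathcal L^\star-M_T+C\varepsilon\mathcal L_\pi .
\end{aligned}$$
Lemma B.1 gives $-M_T\le C\varepsilon\mathcal L^\star$, and the theorem follows. ∎

### B.4 Proof of Theorem 4.4(1)

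Since $(\Sigma+\lambda I)m=\Sigma\theta^\star$, the objective in (4.2) equals
$$\|\theta-\theta^\star\|_\Sigma^2-2\theta^T(\Sigma+\lambda I)e$$
plus a constant. Let $\theta$ be $s$-sparse. Put $D=\|\theta-\theta^\star\|_\Sigma$ and $\tilde D=\|\tilde\theta^{(s)}-\theta^\star\|_\Sigma$. Optimality and (B.1) give
$$\tilde D^2-D^2\le4\eta\|\tilde\theta^{(s)}-\theta\|_\Sigma\le4\eta(\tilde D+D).$$
Hence $\tilde D\le D+4\eta$. ∎

## C Proofs of the Lower Bounds

In this appendix $\Sigma$ is diagonal, and we again write $X=Z\Sigma^{1/2}$, $\beta=\Sigma^{1/2}\hat\theta$ and $\beta^\star=\Sigma^{1/2}\theta^\star$. Taking $v=e_S$ in (B.1) shows that, with high probability, all masks satisfy
$$\|e_S\|_\Sigma\le\eta,\qquad \lambda\|e_S\|^2\le\eta^2. \tag{C.1}$$

### C.1 A family of instances

Fix a small $\gamma>0$ and work in the sparse limit. Set $\sigma^2=\gamma s$. For $i>2s$, set $\Sigma_{ii}=n/(p-n)$ and $\theta^\star_i=0$. Each coordinate $i\le2s$ has parameters $(t_i,u_i)$, and we set
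$$\Sigma_{ii}=t_i/u_i,\qquad \beta^\star_i=t_i+u_i .$$
The parameters range over a compact subset of $(0,\infty)^2$ that does not depend on $n$. All $o(\cdot)$ terms below are uniform over this subset.

For fixed $\ell>0$,
$$\frac1n\operatorname{tr}\,\Sigma(\Sigma+\ell I)^{-1}=\frac1{1+(\ell-1)(1-n/p)}+o(1).$$
Since $1-n/p\ge1/2$, this gives $\lambda\to1$. For $i>2s$ we then have $G_{ii}\le1/2+o(1)$, so $\operatorname{tr}G^2\le2s+(1/2+o(1))n$. Thus (2.1) holds with $\nu=1/4$.

For $i\le2s$, we have $\sqrt{\Sigma_{ii}}\,m_i=t_i+o(1)$ and $\lambda m_i^2=t_iu_i+o(1)$. The other entries of $m$ vanish. Moreover $B=O(s)$, so $\eta=o(\sqrt s)$. By (C.1), with probability tending to one, all masks satisfy
$$\mathcal L_S=\gamma s+\sum_{i\le2s}(t_i+u_i)^2-\sum_{i\in S\cap[2s]}(t_i^2+2t_iu_i)+o(s), \tag{C.2}$$
$$\|\hat\theta_S\|_\Sigma^2=\sum_{i\in S\cap[2s]}t_i^2+o(s),\qquad \lambda\|\hat\theta_S\|^2=\sum_{i\in S\cap[2s]}t_iu_i+o(s). \tag{C.3}$$

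### C.2 Proof of Proposition 3.3

Split $[2s]$ into sets $A$ and $A'$ of size $s$. Use the parameters $(1,1)$ on $A$ and $(t,\gamma)$ on $A'$. By (C.2),
$$\mathcal L_A/s\to1+(t+\gamma)^2+\gamma,\qquad \mathcal L_{A'}/s\to4+\gamma^2+\gamma .$$
By (C.3), the limiting damped score of a coordinate is $1+\delta$ on $A$, $t(t+\delta\gamma)$ on $A'$, and zero elsewhere. If the first two scores differ, $S_\delta$ agrees with the higher-scoring set up to $o(s)$ elements. By (C.2), it then has the loss of that set up to $o(s)$.

- For $\delta\le2$, take $t=\sqrt{1+\delta}+\gamma$. The rule prefers $A'$, so its ratio is at least $4/(2+\delta)-O(\gamma)$.
- For $\delta>2$, take $t=\sqrt{1+\delta}-\delta\gamma$. The rule prefers $A$, so its ratio is at least $(2+\delta)/4-O(\gamma)$.
- For MP, take $t=1/(2\gamma)$. The scores $t_iu_i$ are $1$ on $A$ and $1/2$ on $A'$. So MP prefers $A$, and its ratio is at least of order $\gamma^{-2}$.

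Choosing $\gamma$ small finishes the proof. ∎

### C.3 Hiding the missed part of a weight

Group $[2s]$ into $s$ pairs. Independent uniform signs $\omega_1,\dots,\omega_s$ select one element from each pair. Let $A$ be the selected set.

**Lemma C.1.** Suppose a mask $S$ is computed, possibly at random, from an observation. Suppose that for every $j$, the laws of the observation given $\omega_j=1$ and given $\omega_j=-1$ are within total variation distance $\kappa$. Then $\mathbb E|S\cap A|\le(1+\kappa)s/2$.

**Proof.** For $i\le2s$,
$$\mathbb P(i\in S\cap A)=\tfrac12\mathbb P(i\in S\mid i\in A)\le\tfrac12\big(\mathbb P(i\in S)+\kappa/2\big).$$
Sum over $i$ and use $|S|=s$. ∎

We put a prior on the instances of Section C.1. Given $A$, draw all parameters independently and uniformly from the following intervals:
$$t_i\in[1,1+\gamma],\qquad u_i\in\begin{cases}[1,1+\gamma],&i\in A,\\ [\gamma,2\gamma],&i\in[2s]\setminus A.\end{cases} \tag{C.4}$$

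**Lemma C.2.** Under this prior, the total variation distance between the laws of the entire vector $\beta$ given $\omega_j=1$ and given $\omega_j=-1$ tends to zero, uniformly in $j$.

**Proof.** By symmetry, take $j=1$. Use the subscript $P$ for the first pair and $R$ for the remaining coordinates.

**Step 1: Exact equations for the pair.** Let
$$K_R=Z_R\Sigma_RZ_R^T,\qquad y_R=Z_R\beta_R^\star+\sigma\xi,\qquad w_P=\beta_P^\star-\beta_P .$$
Recall that $\beta=\Sigma Z^T\alpha$ and $Z\beta=y$. These give $K_R\alpha=Z_Pw_P+y_R$. Hence
$$\beta_R=\Sigma_RZ_R^TK_R^{-1}(Z_Pw_P+y_R),\qquad \beta_P=\Sigma_P(Qw_P+f), \tag{C.5}$$
where $Q=Z_P^TK_R^{-1}Z_P$ and $f=Z_P^TK_R^{-1}y_R$. Let $\mathcal G$ consist of $Z$, $\xi$ and the parameters of all other pairs. It determines $(Q,f)$, and it is independent of $\omega_1$ and of the first pair's parameters.

The model without the first pair also has implicit ridge tending to one and satisfies (2.1). By Lemma A.1, $\|K_R^{-1}\|=O_{\mathbb P}(1/n)$ and $\operatorname{tr}K_R^{-1}\to1$ in probability. Also $\|y_R\|^2=O_{\mathbb P}(ns)$. Given $(K_R,y_R)$, the matrix $Q$ has mean $(\operatorname{tr}K_R^{-1})I_2$ and entrywise variance $O_{\mathbb P}(1/n)$. The vector $f$ has mean zero and entrywise variance $O_{\mathbb P}(s/n)$. Thus $(Q,f)\to(I_2,0)$ in probability.

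**Step 2: A change of variables.** For $t,u\in\mathbb R^2$ such that $t$ and $Qu+f$ have positive entries, define
$$\Psi_{Q,f}(t,u)=\Big(t+u,\ \frac{t}{Qu+f}\Big),$$
with entrywise division. Given $(\beta_P^\star,\Sigma_P)$, the second equation in (C.5) and the relation $\beta_P+w_P=\beta_P^\star$ have a unique solution, because $\Sigma_P^{-1}+Q\succ0$. So $\Psi_{Q,f}$ is injective. Moreover, if $(\beta_P^\star,\operatorname{diag}\Sigma_P)=\Psi_{Q,f}(t,u)$, then $(\beta_P,w_P)=(t,u)$.

Fix $\omega_1$, and let $\Omega\subset\mathbb R^4$ be the corresponding box in (C.4). The map $\Psi_{I,0}$ is a diffeomorphism of the positive orthant. The prior of $(\beta_P^\star,\operatorname{diag}\Sigma_P)$ is the image of the uniform law on $\Omega$ under this map. Call its density $\varphi$.

Given $\mathcal G$, the law of $(\beta_P,w_P)$ on the domain of $\Psi_{Q,f}$ therefore has density
$$(\varphi\circ\Psi_{Q,f})\,|\det D\Psi_{Q,f}| .$$
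As $(Q,f)\to(I_2,0)$, this converges to $1/\operatorname{vol}(\Omega)$ at every interior point of $\Omega$. By dominated convergence, the integral over $\Omega$ of the minimum of this density and $1/\operatorname{vol}(\Omega)$ tends to one. So the conditional law converges in total variation to the uniform law on $\Omega$.

Now average over $\mathcal G$ using Step 1. Given $\omega_1$, the triple $(\mathcal G,\beta_P,w_P)$ is within total variation $o(1)$ of $(\mathcal G,t,u)$, where $(t,u)$ is uniform on $\Omega$ and independent of $\mathcal G$.

**Step 3: Symmetry.** By (C.5), the law of $\beta$ given $\omega_1$ is within $o(1)$ of the law of
$$\big(t,\ \Sigma_RZ_R^TK_R^{-1}(Z_Pu+y_R)\big).$$
Given $u$, the vector $Z_Pu$ is $\mathcal N(0,\|u\|^2I_n)$ and is independent of everything else in this expression. The joint law of $(t,\|u\|)$ does not depend on $\omega_1$. Hence neither does the law of the displayed vector. ∎

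### C.4 Proof of Theorem 4.1

Taking $\Lambda=\Sigma^{-1/2}$ in Definition 2.2 shows that, on our instances, an invariant rule is a function of $\beta$ alone. Under the prior (C.4), Lemmas C.1 and C.2 give $\mathbb E|S\cap A|\le s/2+o(s)$.

In (C.2), the terms that do not depend on $S$ add up to $5s+O(\gamma s)$. Keeping a coordinate saves $3+O(\gamma)$ if it is in $A$, saves $1+O(\gamma)$ if it is in $[2s]\setminus A$, and saves nothing otherwise. So, with probability tending to one, all masks satisfy
$$\mathcal L_S\ge4s-2|S\cap A|-O(\gamma s),\qquad \mathcal L^\star\le\mathcal L_A\le2s+O(\gamma s).$$
On this event,
$$\min\{\mathcal L_\pi/\mathcal L^\star,2\}\ge2-\mathbb E_{S\sim\pi}|S\cap A|/s-O(\gamma).$$
Hence the expectation of the left side, over the prior and the data, is at least $3/2-O(\gamma)-o(1)$. Some instance in the support of the prior attains at least this average. Take $\gamma$ small. ∎

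### C.5 Proof of Theorem 4.4(2)

Use the prior (C.4) with $\gamma\le1/12$. By invariance, $\tilde\beta=\Sigma^{1/2}\tilde\theta$ is a randomized function of $\beta$. In each pair, guess that the element of $A$ is the coordinate where $\tilde\beta$ is larger, breaking ties by index.

By Lemma C.2, the number $W$ of wrong guesses has mean at least $s/2-o(s)$. Since $W\le s$, we get $\mathbb P(W\ge s/5)\ge1/3$ for large $n$. In each pair, the entry of $\beta^\star$ in $A$ exceeds the other by at least $1-3\gamma\ge3/4$. So a wrong guess contributes at least $(3/4)^2/2\ge1/4$ to $\|\tilde\beta-\beta^\star\|^2$.

It follows that on some instance,
$$\mathbb P\big(\mathcal L(\tilde\theta)\ge s/20\big)\ge1/3 .$$
Since $s/20=\sigma^2/(20\gamma)$, a small $\gamma$ proves the first claim. Finally, $\theta^\star$ is $2s$-sparse and $B=O(s)$. Part 1 with budget $2s$ gives $\mathcal L(\tilde\theta^{(2s)})=\sigma^2+o(s)=(1+o(1))\sigma^2$ with probability tending to one. ∎

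### C.6 Proof of Proposition 3.4

Let $\sigma=1$. Set $\Sigma_{ii}=n$ for $i\le2s$ and $\Sigma_{ii}=1$ otherwise. Draw $A$ as in Section C.3 and set
$$\beta_i^\star=\begin{cases}s^{-1/2}+(8n)^{-1/2},&i\in A,\\ s^{-1/2}-(8n)^{-1/2},&i\in[2s]\setminus A,\\ 0,&i>2s.\end{cases}$$
For $s\le n/16$, we have $\lambda\le2$ and $\operatorname{tr}G^2\le2s+n^2/(2n-2s)\le3n/4$. Also $\|b\|_\Sigma=O(1/n)$, so $B\le2$.

Flipping one sign changes $\beta^\star$ by a vector of squared norm $1/n$. The Kullback–Leibler divergence between the two laws of $(X,y)$ is therefore $1/2$. By Pinsker's inequality and convexity, Lemma C.1 applies with $\kappa=1/2$. Thus $\mathbb E|S\cap A|\le3s/4$, and Markov's inequality gives $|A\setminus S|\ge s/8$ with probability at least $1/7$.

Let $L_0=1+\|\beta^\star_{\bar A}\|^2\le2$. Each element of $A$ that is missing from $S$ increases $\|\beta^\star_{\bar S}\|^2$ by at least $4/\sqrt{8ns}$. So, on the event above,
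$$\mathcal L_S\ge1+\|\beta^\star_{\bar S}\|^2\ge L_0+\tfrac16\sqrt{s/n}.$$
On the other hand, (C.1) shows that with probability at least $1-C/n$,
$$\mathcal L^\star\le\mathcal L_A\le L_0+(\|b\|_\Sigma+\eta)^2\le L_0+C\,\frac sn\log\frac{2en}s .$$
When $s/n$ is below a small absolute constant, the last term is at most $\frac1{12}\sqrt{s/n}$, and $C/n\le1/56$. Then, with probability at least $1/8$, we have $\mathcal L^\star\le3$ and $\mathcal L_S-\mathcal L^\star\ge\frac1{12}\sqrt{s/n}$. This probability is an average over $A$, so the same bound holds for some fixed $A$. ∎
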